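# Variance estimation in semiparametric additive monotone regression: a sharp threshold for efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the error variance in Gaussian regression with a fixed number of linear terms and $q$ uniformly bounded monotone components, where $q$ may grow with the sample size $n$. When the covariates of the monotone components are independent and uniform, the minimax rate is $n^{-1/2}+q^{2/3}n^{-7/9}$ for $q\le n^{2/3}/\log^4 n$, and it is determined up to a logarithmic factor for every larger $q$. In this setting a uniformly efficient estimator exists if and only if $q=o(n^{5/12})$, and a consistent one exists whenever $q=o(n^{7/9})$. The efficient estimator also works for unknown dependent designs that satisfy a regularity condition. It yields an estimator of the factor that multiplies the degrees of freedom in the bias of the residual sum of squares. It also shows that $n^{2/9}$ is the minimax error for estimating the summed squared loss of univariate isotonic regression under a uniform design.

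*Keywords:* additive models, isotonic regression, degrees of freedom, variance estimation, minimax lower bounds.

## 1. Introduction

Additive monotone models allow several covariates to act nonlinearly on a response, and they can be fitted without smoothing parameters. Tests, confidence sets and information criteria for these models all require the error variance. This paper determines how well that parameter can be estimated.

The model is

$$y_i=\alpha+\beta'x_i+\sum_{j=1}^q h_j(z_{ji})+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The covariates $(x_i,z_i)\in\mathbb R^p\times[0,1]^q$ are i.i.d., and the errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. The parameter set $\Theta$ is given by $\alpha\in\mathbb R$, $\beta\in\mathbb R^p$, $\sigma^2\in[1/2,2]$ and $h_j\in\mathcal M$, the class of nondecreasing maps from $[0,1]$ to $[0,1]$. The number $p$ is fixed, while $q$ may depend on $n$.

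The mean vector $\theta$ lies in a cone $K=L_0+S_1+\dots+S_q$, where $L_0$ is a subspace of dimension $r\le p+1$ and the $S_j$ are order cones. Let $\hat\theta$ be the projection of $y$ onto $K$, let $D$ be its divergence, or degrees of freedom, and put $RSS=\|y-\hat\theta\|^2$. Rueda (2013) showed how to compute $D$. Extending Meyer and Woodroofe (2000), she also proved that, given the design,

$$E(RSS)/\sigma^2=n-c\,(ED-r)-r\qquad\text{for some } c\in[1,2]. \tag{2}$$

The factor $c$ depends on the unknown parameters. She compared the choices $c=1$ and $c=1.5$ by simulation, noting the difficulty of estimating it. For a fixed choice, (2) bounds the bias only by a multiple of $ED/n$, so efficiency is guaranteed when $ED=o(\sqrt n)$. One bounded monotone component can use of order $n^{1/3}$ degrees of freedom. The natural size of model (1) is therefore

$$N=q\,n^{1/3},$$

and $N=o(\sqrt n)$ means $q=o(n^{1/6})$.

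Estimation of the mean in (1) was studied by Mammen and Yu (2007) and Cheng (2009). Optimal variance estimation has mainly been studied under smoothness assumptions: see Hall and Marron (1990), Wang et al. (2008), Aronow and Lopatto (2026) and Dobriban et al. (2026). The closest work is Shen et al. (2020), who treat additive models with a fixed number of Hölder components. For high-dimensional linear models, Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) show that the variance can be estimable when the mean is not. Cai and Low (2005) show that quadratic estimators of a quadratic functional can be suboptimal over spatially inhomogeneous classes. To our knowledge, none of these results gives the optimal rate, or the range of efficiency, in model (1).

Let $s_n^2=n^{-1}\sum_i\varepsilon_i^2$, the estimator that would be used if the mean were known, and define

$$\rho_n=\max\{q^{2/3}n^{-7/9},\ q^3n^{-7/3}\}.$$

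For $q\le n^{2/3}$ this equals $N^{2/3}/n$. Suppose that $z$ is uniform on the cube and that condition (D) of section 2 holds. We prove the following.

* There is an estimator within $O_P(\rho_n)$ of $s_n^2$ for all $q\le n$. For $q\le n^{2/3}/\log^4n$, no estimator of $s_n^2$ has a better rate, and the minimax rate for $\sigma^2$ is $n^{-1/2}+\rho_n$. The unavoidable cost of the unknown mean is thus $N^{2/3}/n$ rather than $N/n$.
* Efficient estimation of $\sigma^2$ is possible exactly when $q=o(n^{5/12})$, that is, when $N=o(n^{3/4})$.
* Consistent estimation is possible for $q=o(n^{7/9})$, where $N$ can be much larger than $n$. It is impossible for $q\ge n^{7/9}\log^2n$.

The exponent $2/3$ comes from jumps whose presence can be inferred but whose positions cannot. The upper bound uses a partition adapted to a preliminary fit. The lower bound hides small perturbations inside such jumps, and its main step is a proof that the positions stay hidden when all $q$ components are observed together.

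Section 2 constructs the partitions. Section 3 defines the estimators and gives the upper and lower bounds. Section 4 applies them to the factor $c$ and to the loss of $\hat\theta$, and section 5 concludes. The proofs are in the appendix.

## 2. Adaptive partitions

The following condition on the design involves a fixed constant $A\ge1$.

**(D)** Each $z_j$ has a density with values in $[1/A,A]$, and $\|x\|\le A$. Moreover, let $G=b_0+b'x+\sum_jg_j(z_j)$ with $Eg_j(z_j)=0$ and $|g_j|\le2$, and put $\|G\|_a^2=b_0^2+\|b\|^2+\sum_jEg_j^2(z_j)$. Then

$$\|G\|_a^2/A\le EG^2\le A\|G\|_a^2,\qquad EG^4\le A(\|G\|_a^2+\|G\|_a^4).$$

By homogeneity, the bounds on $EG^2$ extend to all bounded $g_j$. The condition holds, for instance, if the $z_j$ are independent with densities as above, $x$ is bounded, and the eigenvalues of $E\,\mathrm{Cov}(x|z)$ are bounded away from zero.

Throughout, $L=\log n$, and $C$ denotes constants that depend at most on $A$ and $p$. The $O_P$ statements in the results are uniform over $\Theta$ and over the designs under consideration. For $q\le n$ put

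$$\delta=\max(n^{-1/3},q/n),\qquad \tau^2=n\delta^3,\qquad d=q/\delta=\min(N,n).$$

Then $\tau\ge1$, $q\delta^2=\tau^2d/n$ and $\rho_n=\tau^2d^{2/3}/n$.

Split the sample into two halves, whose sizes differ by at most one. On the first half, let $(\tilde\alpha,\tilde\beta,\tilde h_1,\dots,\tilde h_q)$ minimize the residual sum of squares over $\mathbb R\times\mathbb R^p\times\mathcal M^q$. This is a convex quadratic program. Write $\tilde F$ for the fitted regression function and $F$ for the true one.

**Lemma 2.1.** *Under (D), if $q\le n$, then $\|\tilde F-F\|_a^2=O_P(q\delta^2)$.*

Each $\tilde h\in\mathcal M$ defines a partition of $[0,1)$. Extend $\tilde h$ by the value $-1$ to the left of $0$ and by the value $2$ to the right of $1$. For an interval $I$, let $kI$ be the concentric closed interval of length $k|I|$, and let $w(I)$ be the increment of $\tilde h$ between the endpoints of $7I$. Starting from $[0,1)$, bisect an interval $I$ as long as

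$$|I|\,w(I)^2>\delta^3.$$

Let $\mathcal P$ be the resulting partition. Let $\mathcal P_m$ be obtained by cutting each of its intervals into $m$ equal parts, and let $\Pi_m$ be the projection of $L^2[0,1]$ onto the step functions on $\mathcal P_m$. The bisection scheme goes back to Birman and Solomjak (1967). The enlargement $7I$ makes the partition good for every monotone function near $\tilde h$, as the next lemma shows.

**Lemma 2.2.** *There is an absolute constant $C_1$ such that, for $0<\delta\le1$, $\#\mathcal P\le C_1/\delta$ and, for every $h\in\mathcal M$ and $m\geq 1$,*

$$\int(h-\Pi_mh)^2\le\frac{C_1}{m}\Big(\delta^2+\inf_{a\in\mathbb R}\int(h-\tilde h-a)^2\Big).$$

**Example.** If $\tilde h(t)=t$, the intervals away from the endpoints have length of order $\delta$. If $\tilde h$ is a single unit jump, they shrink geometrically towards the jump, down to length of order $\delta^3$.

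Apply the construction to each $\tilde h_j$, and call the projections $\Pi_{j,m}$. Let $\mathcal S$ be the space of functions $\sum_jf_j(z_j)$ in which $f_j$ is a step function on the $j$th refined partition. The two lemmas and the bounds on the marginal densities give

$$k:=\dim\mathcal S\le C_1md,\qquad \sum_j\int(h_j-\Pi_{j,m}h_j)^2=O_P\Big(\frac{\tau^2d}{nm}\Big). \tag{3}$$

## 3. Variance estimation

### 3.1. Discussion and definitions

Two estimators are defined on the second half of the sample, whose size is $n_2$. Each is then recomputed with the halves exchanged, and the two values are averaged with weights $n_2/n$.

The first estimator, $\hat\sigma_R^2$, does not use the law of the design and is defined for $q=o(n^{2/3})$. Take

$$m=\lfloor\min\{N^{1/3},\,n/(8C_1N)\}\rfloor .$$

Regress $y$ on $x$ and $\mathcal S$ by ordinary least squares, and divide the residual sum of squares by its degrees of freedom. This is the refitting idea of Fan et al. (2012), applied to partitions instead of selected variables.

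The second estimator, $\hat\sigma_U^2$, is for $z$ uniform on the cube, and it allows $k$ to exceed $n$. Take $m=\lceil d^{1/3}\rceil$, and let $\phi(z)\in\mathbb R^k$ list an orthonormal basis of $\mathcal S$. For two functions $u,v$ of an observation, put

$$\Gamma(u,v)=\frac1{n_2}\sum_iu_iv_i-\frac1{n_2(n_2-1)}\sum_{i\ne l}u_iv_l\,\phi(z_i)'\phi(z_l).$$

Second-order statistics of this kind are classical (Bickel and Ritov (1988), Laurent (1996), Robins et al. (2008)). With $e=y-\tilde\alpha-\sum_j(\Pi_{j,m}\tilde h_j)(z_j)$, the estimator is

$$\Gamma(e,e)-\Gamma(e,x)\Gamma(x,x)^{-1}\Gamma(x,e). \tag{4}$$

The last term is omitted if $p=0$ or if the matrix is singular.

For $N\le n$, refining by a factor $m$ reduces the bias to order $N/(mn)$ and adds a random error of order $\sqrt{mN}/n$. These balance at $m=N^{1/3}$.

### 3.2. Upper and lower bounds

**Theorem 3.1.** *Assume (D).*

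*(i) If $z$ is uniform on $[0,1]^q$ and $q\le n$, then $\hat\sigma_U^2-s_n^2=O_P(\rho_n)$.*

*(ii) If $q=o(n^{2/3})$, then $\hat\sigma_R^2-s_n^2=O_P(N^{2/3}/n+N^2/n^2)$. This is $O_P(\rho_n)$ when $q=O(n^{5/12})$.*

The lower bound compares two mixtures. Let $b$ and $m$ be powers of two, let $J,v>0$, and put $Q_t=[(t-1)/b,t/b)$. For an interval $I$, let $\psi_I$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere.

Call $s=(j,t)$, for $j\le q$ and $t\le b$, a *site*. Independently for each site, choose $I_s$ uniformly among the $m$ dyadic subintervals of $Q_t$ of length $1/(bm)$, and choose an independent uniform sign $\omega_s$. Let $R_s$ vanish outside $Q_t$. Within $Q_t$, let it equal $0$ to the left of $I_s$, then $1/4$ and $3/4$ on the two halves of $I_s$, and $1$ to the right of $I_s$. Define

$$f_j^0=J\sum_t\{(t-1)1_{Q_t}+R_{j,t}\},\qquad B_j=\frac J4\sum_t\omega_{j,t}\psi_{I_{j,t}},\qquad f_j^1=f_j^0+B_j .$$

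Both $f_j^0$ and $f_j^1$ are nondecreasing, with values in $[0,Jb]$. For $\iota=0,1$ put

$$F^\iota(z)=\sum_j\Big(f_j^\iota(z_j)-\int f_j^\iota\Big),\qquad \Delta=\sum_j\int B_j^2=\frac{qJ^2}{16m}.$$

Let $P_0$ be the law of $(z_i,y_i)_{i\le n}$ with uniform design, regression function $F^0$ and error variance $v+\Delta$. Let $P_1$ be the law with regression function $F^1$ and error variance $v$. Both laws are averaged over the $I_s$ and $\omega_s$.

**Lemma 3.2.** *Suppose that $nJ^2\le bv$, $qb\le n/L^4$, $bm\le n$ and $\gamma:=qb/m^3\le1$. Then the total variation distance satisfies*

$$TV(P_0,P_1)\le C(\sqrt\gamma+1/n),$$

*with an absolute constant $C$.*

The proof ends with the second moment method (Ingster and Suslina (2003)). That method does not apply directly, because $P_0$ is itself a mixture under which the positions $I_s$ are dependent given the data. We first simulate the data from a more informative experiment in which the positions are independent and still poorly determined.

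**Theorem 3.3.** *Let $z$ be uniform on $[0,1]^q$, with any conditional law for $x$. There is an absolute constant $c_0>0$ such that, for all large $n$ and every estimator $T$:*

*(i) if $q\le n^{2/3}/L^4$, then*

$$\sup_\Theta P(|T-s_n^2|\ge c_0\rho_n)\ge\tfrac13,\qquad \sup_\Theta P\big(|T-\sigma^2|\ge c_0\max(n^{-1/2},\rho_n)\big)\ge\tfrac13;$$

*(ii) for every $q$,*

$$\sup_\Theta P\big(|T-\sigma^2|\ge c_0\min(1,\rho_n/L^6)\big)\ge\tfrac13 .$$

### 3.3. Thresholds

Call $T$ *efficient* if the distribution function of $\sqrt n(T-\sigma^2)/(\sqrt2\sigma^2)$ converges to the standard normal one uniformly over $\Theta$, as it does for $s_n^2$. Consistency and $\sqrt n$-consistency are also understood uniformly over $\Theta$.

**Theorem 3.4.** *Assume (D), with $z$ uniform on $[0,1]^q$.*

*(i) An efficient estimator of $\sigma^2$ exists if and only if $q=o(n^{5/12})$.*

*(ii) A $\sqrt n$-consistent estimator exists if and only if $q=O(n^{5/12})$.*

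*(iii) A consistent estimator exists if $q=o(n^{7/9})$, and none exists if $q\ge n^{7/9}L^2$.*

*In the stated ranges of (i) and (ii), $\hat\sigma_R^2$ has the required property under every design satisfying (D).*

**Remark.** Monotone and Lipschitz functions have metric entropies of the same order, but their thresholds differ. For components with a bounded Lipschitz constant, a fixed grid of $b$ intervals has total squared approximation error $O(q/b^2)$. The proof of Theorem 3.1(ii) then gives efficiency whenever $qb=o(n)$ and $q/b^2=o(n^{-1/2})$. This can be arranged for all $q=o(n^{1/2})$. The exponent $5/12$ therefore cannot be read off from entropy.

## 4. The correction factor and the loss

We return to the projection $\hat\theta$ onto $K$, which uses the whole sample and no bounds on the components. Let $\bar D$ be the expectation of $D$ given the design, and let $c$ be the factor in (2). Define

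$$\hat c=\frac{n-r-RSS/\hat\sigma_R^2}{D-r},\qquad \hat{\mathcal L}=RSS+(2D-n)\hat\sigma_R^2,$$

with $\hat c=1$ if $D=r$.

**Theorem 4.1.** *(i) Under (D), if $q=O(n^{5/12})$, then both $(D-r)(\hat c-c)$ and $\hat{\mathcal L}-\|\hat\theta-\theta\|^2$ are $O_P(N^{2/3}+\bar D^{1/2})$.*

*(ii) For $p=0$, $q=1$ and a uniform design, $\hat{\mathcal L}-\|\hat\theta-\theta\|^2=O_P(n^{2/9})$. Conversely, there is $c_1>0$ such that, for all large $n$ and every estimator $T$,*

$$\sup_\Theta P\big(\big|T-\|\hat\theta-\theta\|^2\big|\ge c_1n^{2/9}\big)\ge\tfrac14 .$$

In the setting of (i), if $\bar D$ is of order $N$, then $c$ is estimated with error $O_P(N^{-1/3})$.

The statistic $\hat{\mathcal L}$ is Stein's unbiased risk estimate with an estimated variance. With the *true* variance, its error in (ii) would be of order $\sqrt n$, which exceeds the order $n^{1/3}$ of the loss itself. The estimated variance does better because it follows the realized noise level $s_n^2$.

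## 5. Conclusions and future research

For bounded components and a uniform design, the error variance can be estimated efficiently exactly when $N=o(n^{3/4})$. In that range it is enough to refit by ordinary least squares on a refinement of a partition learned from the data. The same estimator makes the factor $c$ and the loss of the monotone fit accessible.

Three questions remain open. For $q>n^{2/3}/\log^4n$, the upper and lower bounds differ by a logarithmic factor. Beyond $q\asymp n^{5/12}$, the rate $\rho_n$ has been attained only for the uniform design, and we do not know whether the term $N^2/n^2$ is necessary for unknown designs. Finally, the estimators use a known bound on the components, and adaptation to their actual ranges has not been studied.

## 6. APPENDIX

### 6.1. Proof of Lemma 2.1

The argument is a truncation in the spirit of Mendelson (2015). Let $\mathbb P$ denote averaging over the first half, and let $\xi_i$ be independent standard normal variables. Fix $\Lambda\ge1$, and put $u=\Lambda\delta$ and $R=\sqrt q\,u$. Let $\mathcal G$ be the set of differences $G=F'-F$ with $F'$ in the model and $\|G\|_a=R$.

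The centered components of $G$ have the form $g=f-h_j-E(f-h_j)$ with $f\in\mathcal M$. They are bounded by $2$, and their bracketing entropy in $L^2$ at scale $\eta$ is at most $C/\eta$. The bracketing maximal inequality therefore gives

$$E\sup_{\|g\|\le t}|\mathbb P\xi g|\le C\sqrt{t/n}\qquad(t\ge n^{-1/3}),$$

where $\|g\|^2=Eg^2$ (van der Vaart and Wellner (1996), Theorem 2.7.5 and Lemma 3.4.3).

Put $Z_j=\sup_g|\mathbb P\xi g|/(u+\|g\|)$. Summing over the shells $t=2^lu$ gives $EZ_j\le C(nu)^{-1/2}$. The Hoffmann-Jørgensen inequality (ibid., Proposition A.1.6) bounds $(EZ_j^2)^{1/2}$ by a multiple of $EZ_j$ plus the $L^2$ norm of the largest summand. The latter is at most $C\sqrt L/(nu)$, so $EZ_j^2\le C/(nu)$.

On $\mathcal G$ we have $\sum_jZ_j(u+\|g_j\|)\le2R(\sum_jZ_j^2)^{1/2}$. The linear part contributes at most $CR/\sqrt n$ in expectation, and $u\le q$ for large $n$. Hence

$$W:=E\sup_{\mathcal G}|\mathbb P\xi G|\le CR\sqrt{q/(nu)}.$$

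Let $\varphi(t)=\min\{t^2,2A^2(1+R^2)\}$. By (D), for $G\in\mathcal G$,

$$E\varphi(G)\ge EG^2-\frac{EG^4}{2A^2(1+R^2)}\ge\frac{R^2}{2A}.$$

Suppose that $\|\tilde F-F\|_a\ge R$. By convexity, some $G\in\mathcal G$ satisfies $\mathbb PG^2\le2\mathbb P\varepsilon G$, and then

$$R^2/(2A)\le(E-\mathbb P)\varphi(G)+2\mathbb P\varepsilon G.$$

The function $\varphi$ is $C(1+R)$-Lipschitz. By symmetrization and contraction, the supremum of the absolute value of the right side has expectation at most $C(1+R)W$. Markov's inequality now gives

$$P(\|\tilde F-F\|_a\ge R)\le C\{(nu^3)^{-1/2}+(q/(nu))^{1/2}\}\le C\Lambda^{-1/2},$$

because $n\delta^3\ge1$ and $q\le n\delta$. ∎

### 6.2. Proof of Lemma 2.2

The procedure stops because $w\le3$. Over the dyadic intervals of length $2^{-l}$ we have $\sum_Iw(I)\le21$. So at most $\min(2^l,\,21\cdot2^{-l/2}\delta^{-3/2})$ of them are bisected. Summing over $l$ gives $\#\mathcal P\le C/\delta$.

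Let $o(I)$ be the oscillation of $h$ on $I$. By monotonicity, the oscillations on the $m$ parts of $I$ add up to at most $o(I)$. Thus

$$\int(h-\Pi_mh)^2\le\frac1m\sum_{I\in\mathcal P}|I|\,o(I)^2. \tag{5}$$

If $I\in\mathcal P$ has $0$ or $1$ as an endpoint, then $o(I)\le1\le w(I)$, so $|I|o(I)^2\le\delta^3$.

Otherwise, let $I^-$ and $I^+$ be the adjacent dyadic intervals of the same length, and put $g=h-\tilde h-a$. Since $h$ and $\tilde h$ are monotone,

$$o(I)\le\operatorname{ave}_{I^+}h-\operatorname{ave}_{I^-}h\le w(I)+|\operatorname{ave}_{I^+}g|+|\operatorname{ave}_{I^-}g|.$$

Therefore $|I|o(I)^2\le3\delta^3+3\int_{3I}g^2$.

It remains to bound the overlap of the intervals $3I$. Suppose that $I,I'\in\mathcal P$, that $3I$ meets $3I'$, and that $|I|\le|I'|/8$. Let $I^*$ be the parent of $I$. The interval $7I^*$ contains $3I$ and has length $14|I|\le2|I'|$, so $7I^*\subset7I'$. Then

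$$|I'|w(I')^2\ge|I^*|w(I^*)^2>\delta^3,$$

which contradicts $I'\in\mathcal P$.

Hence the intervals $3I$ that contain a given point have at most three different lengths, and there are at most twelve of them. The sum in (5) is at most $3\delta^3\#\mathcal P+36\int g^2$. ∎

### 6.3. Proof of Theorem 3.1

It suffices to compare each half-sample estimator with the average $s^2$ of the $\varepsilon_i^2$ over the second half. Expectations are conditional on the first half.

**(i)** Let $\Pi$ be the $L^2$ projection onto $\mathcal S$. When $\Gamma(x,x)$ is invertible, (4) is unchanged by subtracting $\beta'x$ from $e$. We may thus take

$$e=\varepsilon+g(z),\qquad g=\alpha-\tilde\alpha+\sum_j(h_j-\Pi_{j,m}\tilde h_j).$$

Lemma 2.1, together with Lemma 2.2 for $h=\tilde h_j$, gives $\|g\|^2=O_P(\tau^2d/n)$. Since the $z_j$ are independent, $g-\Pi g=\sum_j(h_j-\Pi_{j,m}h_j)$, and the terms are orthogonal. By (3), $\|g-\Pi g\|^2=O_P(\rho_n)$.

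Suppose that $E(u^2f^2)\le\kappa_uEf^2$ for all $f\in\mathcal S$, and likewise for $v$. The $U$-statistic in $\Gamma(u,v)$ has mean $E(\Pi u\,\Pi v)$. The first-order projections of its kernel are $u\,\Pi v$ and $v\,\Pi u$. The second moment of the kernel is

$$\operatorname{tr}\{E(u^2\phi\phi')E(v^2\phi\phi')\}\le\kappa_u\kappa_vk.$$

By Hoeffding's decomposition, its variance is at most

$$C(\kappa_u\|\Pi v\|^2+\kappa_v\|\Pi u\|^2)/n+C\kappa_u\kappa_vk/n^2. \tag{6}$$

For centered $g_j,f_j$ with $|g_j|\le2$, independence gives

$$E\Big[\Big(\sum g_j\Big)^2\Big(\sum f_j\Big)^2\Big]\le\Big(4+3\sum\|g_j\|^2\Big)\sum\|f_j\|^2.$$

Allowing for constant terms, $E(g^2f^2)\le C(1+\|g\|^2)Ef^2$ for every additive $f$, including $f=g$. We can therefore take $\kappa_e=C(1+\|g\|^2)=O_P(\tau^2)$. For each coordinate of $x$ we can take $\kappa=A^2$.

The variable $\Gamma(e,e)-s^2$ has mean $\|g-\Pi g\|^2$. The average of $2\varepsilon g+g^2$ has variance at most $C\kappa_e\|g\|^2/n$. Together with (6) and $k\le Cd^{4/3}$, this bounds the variance of $\Gamma(e,e)-s^2$ by $O_P(\tau^4d^{4/3}/n^2)=O_P(\rho_n^2)$. Hence $\Gamma(e,e)-s^2=O_P(\rho_n)$.

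The matrix $\Gamma(x,x)$ has mean $E(x-\Pi x)(x-\Pi x)'$, whose eigenvalues are at least $1/A$ by (D). Its entries have variance $O(1/n+k/n^2)=o(1)$. So it is invertible with probability tending to one, and its inverse is $O_P(1)$.

Finally, $\Gamma(x,e)$ has mean $E\{x(g-\Pi g)\}=O_P(\sqrt{\rho_n})$. Its entries have variance $O_P(\tau^2/n+\tau^2k/n^2)=O_P(\rho_n)$. The last term of (4) is thus $O_P(\rho_n)$.

**(ii)** For large $n$ we have $\tau=1$ and $d=N$. Let $\Omega$ be the residual projector of the regression. Its rank satisfies $\nu\ge n_2-k-p\ge n_2/2$. Let $u_i$ be $\sum_j(h_j-\Pi_{j,m}h_j)(z_{ji})$ minus its expectation. Then

$$\frac{y'\Omega y}{\nu}-s^2=\varepsilon'\Big(\frac\Omega\nu-\frac{I}{n_2}\Big)\varepsilon+\frac{2\varepsilon'\Omega u+u'\Omega u}{\nu}.$$

The matrix in the first term is independent of $\varepsilon$. It has trace zero and squared Frobenius norm $1/\nu-1/n_2\le C(k+p)/n^2$. By (D) and (3), $\|u\|^2=O_P(N/m)$, and so $\varepsilon'\Omega u=O_P(\sqrt{N/m})$. The total is $O_P\{(\sqrt{mN}+N/m)/n\}$, and the choice of $m$ gives the result. ∎

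### 6.4. Proof of Lemma 3.2

We use the matrix Chernoff bounds (Tropp (2012), Theorem 1.1). Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. Then

$$\begin{aligned}P(\lambda_{\max}(X)\ge t)&\le ke^{-t/R}&&\text{if } EX\preceq\mu I \text{ and } t\ge e^2\mu,\\ P(\lambda_{\min}(X)\le\mu/2)&\le ke^{-\mu/(8R)}&&\text{if } EX\succeq\mu I.\end{aligned} \tag{7}$$

*Step 1: a more informative experiment.* For $s=(j,t)$, expand $R_s-\int R_s$ in the following functions. Level $0$ consists of $1_{Q_t}-1/b$. For $1\le l\le1+\log_2m$, level $l$ consists of the $\psi_I$ with $I\subset Q_t$ dyadic of length $2^{1-l}/b$. The function $R_s$ is constant on each such $I$ that does not contain $I_s$. So each level has at most one nonzero coefficient, and its modulus is at most $1$.

Add independent $N(0,\kappa(l+1)^2)$ noise to every coefficient of level $l$, including the zero ones. Here $\kappa$ is a small absolute constant. Let $Y_s$ be the vector of noisy coefficients of site $s$, and let $Y^{(l)}$ collect those of level $l$ over all sites.

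In the new experiment one observes $Y=(Y_s)$, the $z_i$, and variables $y_i^\circ$. Writing $B(z)=\sum_jB_j(z_j)$, the two hypotheses are

$$P_0^\circ:\ y_i^\circ\sim N(0,\,v/2+\Delta),\qquad P_1^\circ:\ y_i^\circ\sim N(B(z_i),\,v/2),$$

with errors independent of everything else.

Let $H_l$ be the matrix whose $i$th row lists the level $l$ functions of all sites, evaluated at $z_i$. Its rows are independent and have squared norm at most $q$. Their second moment matrix is at most $(2^{1-l}/b)I$, because the functions are centered and the $z_j$ are independent. There are at most $CL$ levels, each with at most $n^2$ columns.

By (7), outside an event of probability at most $C/n$,

$$\|H_l\|^2\le e^2n2^{1-l}/b+4qL\qquad\text{for all } l.$$

In that case $\Sigma=\kappa J^2\sum_l(l+1)^2H_lH_l'$ satisfies

$$\|\Sigma\|\le C\kappa J^2(n/b+qL^4)\le v/2,$$

once $\kappa$ is fixed small enough.

Let $\bar F$ be the nonrandom part of $F^0$, that is, the centered sum of the staircases $J\sum_t(t-1)1_{Q_t}$. When $\|\Sigma\|\le v/2$, draw $\zeta\sim N(0,(v/2)I-\Sigma)$ and form

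$$y=(\bar F(z_i))_i+J\sum_lH_lY^{(l)}+y^\circ+\zeta .$$

Given the design, the positions and the signs, this vector has exactly the law prescribed by $P_\iota$ when the input has law $P_\iota^\circ$. Therefore

$$TV(P_0,P_1)\le TV(P_0^\circ,P_1^\circ)+C/n. \tag{8}$$

*Step 2: the positions remain uncertain.* Given $Y$, the sites are independent and the signs are still uniform. Let $(I_s,\omega_s)$ and $(I_s',\omega_s')$ be two independent draws from this posterior, and let $M=\#\{s:I_s=I_s'\}$. Unconditionally, $M$ is binomial with $qb$ trials and some success probability $\pi$.

Let $p_1,\dots,p_m$ be the Gaussian densities of $Y_s$ for the $m$ positions, and let $\bar p$ be their average. The squared Mahalanobis distance between any two of their means is at most $\sum_l2/(\kappa(l+1)^2)\le4/\kappa$. By Jensen's inequality,

$$\pi=\frac1{m^2}\sum_i\int\frac{p_i^2}{\bar p}\le\frac1{m^3}\sum_{i,i'}\int\frac{p_i^2}{p_{i'}}\le\frac{e^{4/\kappa}}m. \tag{9}$$

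*Step 3: the second moment.* Divide $y^\circ$ and $B$ by $(v/2+\Delta)^{1/2}$, keeping the same names. Each $B_j$ now takes values in $\{0,\pm a\}$, where $a^2\le b/(8n)$. Put $\eta=E_zB^2=qa^2/m$. The two error variances become $1$ and $1-\eta$. The assumptions give

$$qa^2\le\tfrac18,\qquad \eta\le\frac{qb}{nm},\qquad \frac{na^2}{bm}\le\frac1m,\qquad a^2\le\frac1m. \tag{10}$$

The pair $(Y,z)$ has the same law under both hypotheses, and $z$ is independent of the positions, the signs and $Y$. Let $B$ and $B'$ correspond to the two posterior draws. A Gaussian integral gives

$$1+\chi^2(P_1^\circ,P_0^\circ)=E\big[\{(1-\eta^2)^{-1/2}E_ze^X\}^n\big],\qquad X=\frac{BB'-\eta(B^2+B'^2)/2}{1-\eta^2}.$$

For fixed draws, $B(z)$ is $a$ times a sum of $T$ independent signs, where $T\sim\mathrm{Bin}(q,1/m)$. Given $T$, its even moments are at most those of $N(0,a^2T)$, and $a^2T\le1/8$. With $\epsilon=\eta^3+\eta a^4$, it follows that

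$$E_z(B^6e^{2B^2})\le Ca^6ET^3\le C\epsilon,\qquad \eta E_zB^4\le3\eta a^4ET^2\le C\epsilon .$$

The same bounds hold for $B'$. Independence of the coordinates gives

$$V:=E_zBB'=\frac{a^2}{bm}\sum_{s:I_s=I_s'}\omega_s\omega_s',\qquad E_zB^2B'^2\le\eta^2+2V^2+\frac{a^4M}{bm}.$$

Since $|V|\le\eta$ and $|X|\le B^2+B'^2$, we obtain

$$E_zX=V-\eta^2+O(\epsilon),\qquad E_zX^2=E_zB^2B'^2+O(\epsilon),\qquad E_z|X|^3e^{|X|}\le C\epsilon .$$

Now use $e^X\le1+X+X^2/2+|X|^3e^{|X|}$ and $(1-\eta^2)^{-1/2}\le\exp(\eta^2/2+C\epsilon)$. The terms in $\eta^2$ cancel, leaving

$$(1-\eta^2)^{-1/2}E_ze^X\le\exp\Big(V+V^2+\frac{a^4M}{bm}+C\epsilon\Big).$$

By (10) and $M\le qb\le n$, both $nV^2$ and $na^4M/(bm)$ are at most $M/m^2$, and $n\epsilon\le2\gamma$. Averaging $e^{nV}$ over the signs gives at most $e^{M/(2m^2)}$. Hence, by (9),

$$1+\chi^2\le e^{C\gamma}Ee^{3M/m^2}\le\exp\{C\gamma+qb\,\pi(e^{3/m^2}-1)\}\le e^{C'\gamma}.$$

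As $\gamma\le1$, this gives $TV(P_0^\circ,P_1^\circ)\le C\sqrt\gamma$, and (8) completes the proof. ∎

### 6.5. Proof of Theorem 3.3

Take $\beta=0$, so that $x$ carries no information about the hypotheses. By setting components equal to zero, a lower bound for some $q'\le q$ also holds for $q$.

**(i)** Fix $\Lambda\ge1$. Choose powers of two $b\in(n^{1/3}/2,n^{1/3}]$ and $m\in[\Lambda N^{1/3},2\Lambda N^{1/3})$, and set $v=1$ and $J^2=b/(4n)$. Then $Jb\le1/2$, and for large $n$ both mixtures are supported on $\Theta$. Lemma 3.2 applies and gives

$$\frac{\rho_n}{256\Lambda}\le\Delta\le\frac{\rho_n}{64\Lambda},\qquad TV(P_0,P_1)\le C\Lambda^{-3/2}+o(1). \tag{11}$$

Choose $\Lambda$ so that the distance is eventually at most $1/4$. The two error probabilities of any test then add up to at least $3/4$. The variances under the two mixtures differ by $\Delta$, so $P(|T-\sigma^2|\ge\Delta/2)\ge3/8$ at some point of $\Theta$. The term $n^{-1/2}$ follows in the same way from a zero mean and two variances that differ by a small multiple of $n^{-1/2}$.

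For $s_n^2$, put $G=F^\iota-\bar F$. For fixed positions and signs, $G(z)$ is a sum of $q$ independent centered terms bounded by $J$. Thus $E_zG^2\le N/n$ and $E_zG^4\le3(N/n)^2$, which gives

$$\frac1n\sum_i(y_i-\bar F(z_i))^2=s_n^2+E_zG^2+O_P(\sqrt N/n).$$

Changing one site changes $E_zG^2$ by at most $3J^2/b\le1/n$. By the Efron–Stein inequality, $E_zG^2$ is within $O_P(\sqrt N/n)$ of its mean. That mean is $V_0+\iota\Delta$ for a known number $V_0$.

Since $\sqrt N/n=o(\Delta)$, the statistic $T^*=n^{-1}\sum_i(y_i-\bar F(z_i))^2-V_0$ satisfies

$$T^*-s_n^2=\iota\Delta+o_P(\Delta)\qquad\text{under hypothesis }\iota.$$

The test $1\{T^*-T>\Delta/2\}$ is therefore correct whenever $|T-s_n^2|<\Delta/4$, apart from an event of probability $o(1)$. This proves the bound for $s_n^2$.

**(ii)** By (i) and the reduction in $q$, we may assume that $n^{2/3}/L^4<q\le n^{7/9}L^2$. Part of the signal will be used to imitate additional noise.

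Choose a power of two $b_1\in[32nL/q,\,64nL/q)$, and put $a_1=1/(24b_1\sqrt L)$. Add to the $j$th component the function whose value on $I=[(t-1)/b_1,t/b_1)$ is

$$\frac{t-1/2}{2b_1}+\Big(\frac1{8b_1}+a_1\xi_{jt}\Big)\psi_I,$$

where the $\xi_{jt}$ are independent standard normal variables. With probability $1-o(1)$, all $|\xi_{jt}|\le3\sqrt L$. The added functions are then nondecreasing, with values in $[0,1/2]$. Conditioning on this event changes the laws by $o(1)$ in total variation, so we can compute without conditioning.

Given the design, the random part of the addition is Gaussian with covariance $a_1^2\sum_jX_j$, where $(X_j)_{il}=\sum_I\psi_I(z_{ji})\psi_I(z_{jl})$. Condition on the intervals into which the $z_{ji}$ fall. The $X_j$ are then independent and positive semidefinite, and each has mean equal to the identity. The norm of $X_j$ is the largest number of the $z_{ji}$ in one interval.

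Since $n/b_1\ge\sqrt n$ for large $n$, all these counts are at most $2n/b_1$ with probability $1-o(1)$. By (7), $\sum_jX_j\succeq(q/2)I$ with probability $1-o(1)$. The covariance then dominates $v_1I$, where

$$v_1=a_1^2q/2\asymp q^3/(n^2L^3).$$

Take $v=1+v_1$ in Lemma 3.2. To data from $P_0$ or $P_1$, add the nonrandom part of the new functions and a Gaussian vector with covariance $a_1^2\sum_jX_j-v_1I$. This produces the enlarged mixtures, with error variances $1+\Delta$ and $1$. Their distance is thus at most $TV(P_0,P_1)+o(1)$.

Choose powers of two $b$ and $m$ with $qb\in(n/(2L^4),\,n/L^4]$ and $m\in[\Lambda(qb)^{1/3},2\Lambda(qb)^{1/3})$. For large $n$ we have $b^3v/n\le2$ and $bm\le n$. Every $J$ with $J^2\le bv/(8n)$ then satisfies $Jb\le1/2$ and the conditions of Lemma 3.2.

The largest such $J$ gives

$$\Delta\asymp v\,n^{-1/3}L^{-8/3},\qquad\text{whereas}\qquad \rho_n\le CL^3v\,n^{-1/3}.$$

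For large $n$ we can therefore choose $J$ so that $\Delta=\rho_n/L^6$, which is at most $1$. With $\Lambda$ large, the testing argument of (i) applies. ∎

### 6.6. Proof of Theorem 3.4

We have $\rho_n=o(n^{-1/2})$ exactly when $q=o(n^{5/12})$, and the same holds with $O$ in place of $o$. Also, $\rho_n\to0$ exactly when $q=o(n^{7/9})$. All the existence statements follow from Theorem 3.1.

Necessity in (ii) follows from Theorem 3.3(i), applied with $\min(q,\lfloor\sqrt n\rfloor)$ components. The negative part of (iii) follows from Theorem 3.3(ii).

For necessity in (i), suppose that $T$ is efficient and that $q\ge an^{5/12}$ along a subsequence, for some $a>0$. Use the mixtures in (11) with $\lceil an^{5/12}\rceil$ components. Then $\Delta\to0$ and $\sqrt n\Delta\ge a'/\Lambda$, where $a'>0$ does not depend on $\Lambda$.

Efficiency implies that $P_1(T>1)\to1/2$ and $\liminf P_0(T>1)\ge\Phi(a'/(2\Lambda))$, where $\Phi$ is the standard normal distribution function. By (11),

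$$\Phi\big(a'/(2\Lambda)\big)-\tfrac12\le C\Lambda^{-3/2}.$$

The left side is of order $1/\Lambda$, so this fails for large $\Lambda$. ∎

### 6.7. Proof of Theorem 4.1

**(i)** Condition on the design. Almost everywhere, the Jacobian $H$ of $\hat\theta$ is an orthogonal projector of rank $D$ with $H(y-\hat\theta)=0$. Also $E\|\hat\theta-\theta\|^2\le\sigma^2\bar D$ (Meyer and Woodroofe (2000)).

Put $Z=\varepsilon'(\hat\theta-\theta)-\sigma^2D$. Theorems 2.1 and 2.2 of Bellec and Zhang (2021) give

$$EZ^2=\sigma^2E\|\hat\theta-\theta\|^2+\sigma^4E\operatorname{tr}H^2\le2\sigma^4\bar D,$$

$$\operatorname{Var}D\le E\operatorname{tr}H^2+E\|H\varepsilon\|^2/\sigma^2\le2\bar D,$$

where we used $H\varepsilon=H(\hat\theta-\theta)$.

The variable $O=\|\varepsilon\|^2-RSS$ has gradient $2(\hat\theta-\theta)$ in $\varepsilon$. The Gaussian Poincaré inequality gives $\operatorname{Var}O\le4\sigma^4\bar D$. By (2), its mean is $\sigma^2\{c(\bar D-r)+r\}$.

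Theorem 3.1(ii) gives $n(\hat\sigma_R^2-s_n^2)=O_P(N^{2/3})$ and $\hat\sigma_R^2-\sigma^2=O_P(n^{-1/2})$. Since $\bar D/\sqrt n\le\bar D^{1/2}$,

$$n-\frac{RSS}{\hat\sigma_R^2}=\frac{O+n(\hat\sigma_R^2-s_n^2)}{\hat\sigma_R^2}=c(D-r)+r+O_P(N^{2/3}+\bar D^{1/2}).$$

This is the claim for $\hat c$. The claim for the loss follows from the identity

$$\hat{\mathcal L}-\|\hat\theta-\theta\|^2=-n(\hat\sigma_R^2-s_n^2)+2D(\hat\sigma_R^2-\sigma^2)-2Z. \tag{12}$$

**(ii)** For one bounded monotone component, $\bar D\le Cn^{1/3}$ uniformly (Meyer and Woodroofe (2000)). The upper bound then follows from (i), and the last two terms of (12) are $O_P(n^{1/6})$.

Given an estimator $T$ of the loss, put $T'=\hat\sigma_R^2+(\hat{\mathcal L}-T)/n$. By (12),

$$n(T'-s_n^2)=\|\hat\theta-\theta\|^2-T+O_P(n^{1/6}).$$

Since $n\rho_n=n^{2/9}$ and $n^{1/6}=o(n^{2/9})$, Theorem 3.3(i) applied to $T'$ gives the lower bound. ∎

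## References

[1] Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, pp. 1864-1903.

[3] Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, pp. 381-393.

[4] Birman, M.S. and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73, pp. 331-355.

[5] Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, 33, pp. 2930-2956.

[6] Cheng, G. (2009). Semiparametric additive isotonic regression. *J. Statist. Plann. Inference*, 139, pp. 1980-1991.

[7] Dicker, L.H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101, pp. 269-284.

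[8] Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[9] Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Statist. Soc. B*, 74, pp. 37-65.

[10] Hall, P. and Marron, J.S. (1990). On variance estimation in nonparametric regression. *Biometrika*, 77, pp. 415-419.

[11] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[12] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

[13] Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.*, 24, pp. 659-681.

[14] Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes-Monograph Series*, 55, pp. 179-195.

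[15] Mendelson, S. (2015). Learning without concentration. *J. ACM*, 62, article 21.

[16] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28, pp. 1083-1104.

[17] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, pp. 335-421.

[18] Rueda, C. (2013). Degrees of freedom and model selection in semiparametric additive monotone regression. *J. Multivariate Anal.*, 117, pp. 88-99.

[19] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48, pp. 3589-3618.

[20] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, pp. 389-434.

[21] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

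[22] Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, pp. 3683-3710.

[23] Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, pp. 646-664.
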